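\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bb}{{\bm b}}
\newcommand{\be}{{\bm e}}
\newcommand{\one}{{\bm 1}}
\DeclareMathOperator{\proj}{proj}

\title{A short proof for projections onto the intersection of
$\ell_1$ and $\ell_2$ balls or spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
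Liu, Wang and Song described the projections onto three intersections of an
$\ell_1$ ball/sphere and an $\ell_2$ ball/sphere by the root of one auxiliary
function. We give a short, self-contained proof of their characterization. The
given vector is shifted and rescaled until its positive part is feasible, and a
completed square shows that this positive part is the only projection.
Uniqueness of the root is then deduced from uniqueness of the projection. As a
result, the proof needs no derivative, no dual problem, and no monotonicity or
convexity of the auxiliary function. It also gives the whole solution set when
the projection is not unique.
\end{abstract}

\section{Introduction}

Given $\bv\in\R^n$, we study the problem
\begin{equation}\label{prob}
\mathop{\rm minimize}\limits_{\bx\in\R^n}\ \tfrac12\|\bx-\bv\|_2^2
\quad\text{subject to}\ \bx\in\Omega
\end{equation}
for three feasible sets:
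\begin{equation}\label{sets}
\Omega=\B_1^t\cap\B_2,\qquad \Omega=\Sp_1^t\cap\Sp_2,\qquad
\Omega=\B_1^t\cap\Sp_2 .
\end{equation}
The sets $\B_1^t$ and $\Sp_1^t$ are defined by $\|\bx\|_1\le t$ and
$\|\bx\|_1=t$, and the sets $\B_2$ and $\Sp_2$ by $\|\bx\|_2\le1$ and
$\|\bx\|_2=1$. Since $\|\bx\|_2\le\|\bx\|_1\le\sqrt n\|\bx\|_2$, the two spheres
meet only if $1\le t\le\sqrt n$, which we assume throughout.

These projections are subproblems in sparse principal component and canonical
correlation analysis \cite{WTH,ZL}, nonnegative matrix factorization
\cite{Hoyer} and dictionary learning \cite{TRP}. The main theoretical result of
Liu, Wang and Song \cite[Theorems 4.2--4.4]{LWS} solves all three in terms of
\begin{equation}\label{phi}
\phi(\lambda):=\|(\bv-\lambda\one)^+\|_1^2-t^2\|(\bv-\lambda\one)^+\|_2^2 .
\end{equation}
Their proof first determines the shape of $\phi$, piece by piece, in order to
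count its roots. It then connects the roots to the projections through three
dual problems. We argue in the opposite order, with the following gains.

\begin{itemize}
\item One elementary lemma gives every case of the three theorems. This includes
the case with a duality gap, which needs a separate argument in \cite{LWS}.
\item The analysis of the pieces of $\phi$ is no longer needed. By the lemma, all
roots give the same point, and outside a tie case two components of that point
determine the root.
\item When the projection is not unique, we show that the solutions listed in
\cite{LWS} exist and that there are no others.
\end{itemize}

\subsection{Organization}
Earlier proofs, and what we take from them, are reviewed in \S\ref{sec.related}.
The lemma and the count of the roots are in \S\ref{sec.function}. The three
theorems follow in \S\ref{sec.solution}, and \S\ref{sec.conclusion} concludes.

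\subsection{Notation}
We write $\R^n_+$ for the nonnegative orthant, $\be_i$ for the coordinate
vectors and $\one$ for their sum. The positive part $\bx^+$ and the absolute
value $|\bx|$ are taken componentwise. The solution set of \eqref{prob} is
$\proj_\Omega(\bv)$.

As in \cite{LWS}, $v_{\max}$ is the largest component of $\bv$, and $\lambda_2$
is the largest component strictly below $v_{\max}$, with $\lambda_2=-\infty$ if
there is none. Put
\[
\Ical_1:=\{i:v_i=v_{\max}\},\qquad I_1:=|\Ical_1|,\qquad
F:=\{\bx\in\R^n_+:x_i=0\text{ for }i\notin\Ical_1\},
\]
and
\[
\bu_\lambda:=(\bv-\lambda\one)^+,\qquad
\psi(\lambda):=\|\bu_\lambda\|_1-t,\qquad
\bp_\lambda:=\bu_\lambda/\|\bu_\lambda\|_2\quad(\lambda<v_{\max}).
\]
A \emph{root} of $\phi$ always means a zero in $(-\infty,v_{\max})$. Thus
$\lambda<v_{\max}$ is a root exactly when $\|\bp_\lambda\|_1=t$.

\section{Related methods}\label{sec.related}

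We describe the closest proofs. None of their results is assumed below.

{\bf The unified approach.}
In \cite{LWS}, $\phi$ is split into one quadratic for each distinct component of
$\bv$. The signs of their derivatives and discriminants are determined,
neighboring quadratics are compared, and the results are assembled to count the
roots (Lemma 3.2 and Propositions 3.3--3.4 there). A dual function of two
variables is then computed and differentiated (Lemma 4.1), and maximized over
three different regions. Our numbering and comparisons refer to this preprint.
The theorems of the journal version \cite{LWSj}, as restated in \cite{ZL}, take
$\bv\in\R^n_+$ and are contained in those of \S\ref{sec.solution}.

{\bf Projection onto the two spheres.}
Hoyer \cite{Hoyer} computed this projection by repeatedly shifting, rescaling
and truncating the vector. Thom, Rapp and Palm \cite{TRP} obtained the formula
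$\bp_\lambda$ from an invariant of such an iteration. Thom and Palm
\cite[Lemma 4]{TP}, following Potluru et al.\ \cite{Potluru}, derived it from
necessary optimality conditions. Both \cite{TRP} and \cite{TP} assume that the
projection is unique. From \cite{TP} we take the observation that the ratio of
two components of $\bp_\lambda$ determines $\lambda$. That paper goes from the
projection to a root, and to exclude other roots it differentiates
$\|\bu_\lambda\|_1/\|\bu_\lambda\|_2$ between breakpoints \cite[Lemma 9]{TP}. We
go from an arbitrary root to the projection, so the ratio alone suffices.

{\bf Problems with an $\ell_1$ ball.}
Su, Yu and Fei-Fei \cite{SYF} treat the two balls through dual variables and a
monotone auxiliary function. The formula $\bp_\lambda$ also occurs in maximizing
a linear function over the two balls \cite{WTH,LT}. For a grouped version of the
ball--sphere problem, Ohib et al.\ \cite{Ohib} prove uniqueness of the root by
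differentiation and then deduce uniqueness of the solution.

{\bf Sufficient conditions for optimality.}
The principle behind our Lemma~\ref{lem.key} is classical: a point that
minimizes each term of a sum minimizes the sum. It underlies Everett's
sufficiency theorem \cite{Everett}, and identity \eqref{square} amounts to
completing the square in the Lagrangian of \cite{LWS,TP}. The case of a sphere
with no shift is an instance of the formula of Bauschke, Bui and Wang
\cite[Theorem 8.1]{BBW} for a cone and a sphere. Our contribution is to show
that this principle, with its equality case, can replace the analysis of $\phi$
as well as the dual problems.

\medskip
\noindent{\bf Remark.}
Three boundary assertions of \cite{LWS} are false as printed, and our statements
amend them.

{\em Example 1.} For $\bv=(1,0)$ and $t=\sqrt2$, we have $\phi(\lambda)=-1$ on
$(-\infty,0]$ and $\phi(\lambda)=-(1-\lambda)^2$ on $[0,1)$. Hence Theorem
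4.3(iii) of \cite{LWS} requires $t<\sqrt n$. For $t=\sqrt n$ the feasible set of
that theorem is the single point $\one/\sqrt n$.

{\em Example 2.} For $\bv=(2,2,1)$ and $t=\sqrt2$, every $\lambda\in[1,2)$ is a
root. Hence in Theorem 4.4(i) the root is not unique when $I_1=t^2$, although
the projection is.

{\em Example 3.} For $\bv=(0,-1)$, the only nearest nonnegative unit vector is
$\be_1$. Hence the nonuniqueness in Theorem 4.4(iv) requires $I_1\ge2$.

We also restore a positive-part sign omitted from some denominators in
\cite{LWS}. All other assertions of the three theorems are proved as stated.

\section{The auxiliary function}\label{sec.function}

We begin with the usual removal of signs. Membership in the sets \eqref{sets}
depends only on $|\bx|$, and
\[
\|\bx-\bv\|_2^2=\big\||\bx|-|\bv|\big\|_2^2+2\sum_{i=1}^n(|x_iv_i|-x_iv_i).
\]
The sum is nonnegative, and a choice of signs makes it zero. So
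$\bx\in\proj_\Omega(\bv)$ if and only if
$|\bx|\in\proj_{\Omega\cap\R^n_+}(|\bv|)$ and $x_iv_i\ge0$ for all $i$. It
therefore suffices to project onto the nonnegative parts of the three sets. As
in \cite{LWS}, we do this for every $\bv\in\R^n$.

\begin{lemma}\label{lem.key}
Let $\Omega\subset\R^n_+$.
\begin{enumerate}
\item[(i)] Let $\lambda\in\R$ and $c>0$. If $\bp=\bu_\lambda/c$ belongs to
$\Omega$ and maximizes both $\lambda\|\bx\|_1$ and $(c-1)\|\bx\|_2^2$ over
$\bx\in\Omega$, then $\proj_\Omega(\bv)=\{\bp\}$.
\item[(ii)] Suppose $\Omega\subset\Sp_2$, and let $M$ be the set of maximizers
of $v_{\max}\|\bx\|_1$ over $\Omega$. If $M\cap F\ne\emptyset$, then
$\proj_\Omega(\bv)=M\cap F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\by=(\bv-\lambda\one)/c$, so that $\bp=\by^+$. For $\bx\in\R^n_+$ we
have $\one^T\bx=\|\bx\|_1$, and expanding the squares gives
\begin{equation}\label{square}
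\|\bx-\bv\|_2^2=c\|\bx-\by\|_2^2-2\lambda\|\bx\|_1-(c-1)\|\bx\|_2^2
+\big(\|\bv\|_2^2-c\|\by\|_2^2\big).
\end{equation}
Looking at one component at a time, we see that $\by^+$ is the only minimizer of
the first term over $\R^n_+$. By hypothesis it also minimizes the second and
third terms over $\Omega$. The last term is constant.

(ii) On $\Sp_2$, minimizing $\|\bx-\bv\|_2^2$ is the same as maximizing
$\bv^T\bx$. Fix $\bp\in M$. For $\bx\in\Omega$,
\[
\bv^T\bx\le v_{\max}\|\bx\|_1\le v_{\max}\|\bp\|_1 .
\]
The first inequality is an equality exactly when $\bx\in F$, and the second
exactly when $\bx\in M$.
\end{proof}

On the intersection of the two spheres both norms are constant, so part (i) asks
only that $\bp$ be feasible. Taking $c=\|\bu_\lambda\|_2$ gives the following.

\begin{corollary}\label{cor.root}
If $\lambda$ is any root of $\phi$, then $\bp_\lambda$ is the unique projection
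of $\bv$ onto $\Sp_1^t\cap\Sp_2\cap\R^n_+$.
\end{corollary}

We now use the projection to count the roots.

\begin{proposition}\label{prop.root}
On $(-\infty,v_{\max})$, the sign of $\phi$ is as follows.
\begin{enumerate}
\item[(i)] If $I_1>t^2$, then $\phi>0$.
\item[(ii)] If $I_1=t^2$, then $\phi(\lambda)>0$ for $\lambda<\lambda_2$ and
$\phi(\lambda)=0$ for $\lambda\ge\lambda_2$.
\item[(iii)] If $I_1<t^2<n$, then $\phi$ has exactly one root $\lambda^*$, and
$\lambda^*<\lambda_2$. Moreover, $\phi>0$ to the left of $\lambda^*$ and
$\phi<0$ to the right.
\end{enumerate}
\end{proposition}

\begin{proof}
The sign of $\phi(\lambda)$ is that of $\|\bq\|_1^2-t^2\|\bq\|_2^2$, where
$\bq=\bu_\lambda/(v_{\max}-\lambda)$, that is,
\[
q_i=\Big(1-\frac{v_{\max}-v_i}{v_{\max}-\lambda}\Big)^+ .
\]
These components lie in $[0,1]$ and equal $1$ on $\Ical_1$. Hence
$\|\bq\|_1\ge I_1$ and $\|\bq\|_1\ge\|\bq\|_2^2$. Both inequalities are
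equalities if $\lambda\ge\lambda_2$, and both are strict if $\lambda<\lambda_2$.
Multiplying them yields
\[
\|\bq\|_1^2\ge I_1\|\bq\|_2^2,\quad
\text{with equality if and only if }\lambda\ge\lambda_2 .
\]
This proves (i) and (ii).

In case (iii), $\lambda_2$ is finite because $I_1<n$, and the equality case
gives $\phi<0$ on $[\lambda_2,v_{\max})$. As $\lambda\to-\infty$ we have
$\bq\to\one$, so $\phi$ is eventually positive because $n^2>t^2n$. By continuity
there is a root, and every root is smaller than $\lambda_2$.

By Corollary~\ref{cor.root}, all roots $\lambda$ give the same vector
$\bp_\lambda$. Choose $i$ and $j$ with $v_i=v_{\max}$ and $v_j=\lambda_2$. The
ratio
\[
\frac{(\bp_\lambda)_j}{(\bp_\lambda)_i}
=1-\frac{v_{\max}-\lambda_2}{v_{\max}-\lambda}
\]
determines $\lambda$, so the root is unique. By continuity, $\phi$ has a
constant sign on each side of it, and these signs were found above.
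\end{proof}

\noindent{\bf Remark.}
The closed form of $\lambda^*$ used by the algorithms of \cite{LWS,TP} is not
needed below, but it follows quickly. In case (iii), let
$J=\{i:v_i>\lambda^*\}$, $m=|J|$, $s=\sum_{i\in J}v_i$, $w=\sum_{i\in J}v_i^2$
and $c=\|\bu_{\lambda^*}\|_2$. Then $s-m\lambda^*=tc$. The quantity
$mw-s^2=\frac12\sum_{i,j\in J}(v_i-v_j)^2$ is unchanged by subtracting
$\lambda^*$ from each $v_i$, so it equals $(m-t^2)c^2$. It is positive because
$\lambda^*<\lambda_2$. Hence $m>t^2$ and
\[
\lambda^*=\frac1m\bigg(s-t\sqrt{\frac{mw-s^2}{m-t^2}}\bigg).
\]

\section{Characterizing the solution}\label{sec.solution}

We now prove Theorems 4.2, 4.3 and 4.4 of \cite{LWS}, in that order. In each
subsection, $\Omega$ is the set in the heading and $\bv\in\R^n$ is arbitrary. We
shall use twice that $\phi(0)>0$ forces $t^2<n$, which follows from
$\|\bv^+\|_1\le\sqrt n\|\bv^+\|_2$.

\subsection{Projection onto $\B_1^t\cap\B_2\cap\R^n_+$}

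\begin{theorem}\label{thm.bb}
The projection $\bx^*$ of $\bv$ onto $\Omega$ is unique, and exactly one of the
following cases occurs.
\begin{enumerate}
\item[(i)] $\|\bv^+\|_2\le1$ and $\|\bv^+\|_1\le t$. Then $\bx^*=\bv^+$.
\item[(ii)] $\|\bv^+\|_2>1$ and $\|\bv^+\|_1\le t\|\bv^+\|_2$. Then
$\bx^*=\bv^+/\|\bv^+\|_2$.
\item[(iii)] $\|\bv^+\|_1>t$ and $\|\bv^+\|_1>t\|\bv^+\|_2$. Then $\psi$ has a
unique zero $\hat\lambda$, which lies in $(0,v_{\max})$. If
$\|\bu_{\hat\lambda}\|_2\le1$, then $\bx^*=\bu_{\hat\lambda}$. Otherwise $\phi$
has a unique root $\lambda^*$, which lies in $(0,\hat\lambda)$, and
$\bx^*=\bp_{\lambda^*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem.key}(i) with $c=\max(1,\|\bu_\lambda\|_2)$. Then
$\bp=\bu_\lambda/c$ lies in $\B_2$ and maximizes $(c-1)\|\bx\|_2^2$ there. So it
suffices to have either $\lambda=0$ and $\|\bp\|_1\le t$, or $\lambda>0$ and
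$\|\bp\|_1=t$.

Cases (i) and (ii) together say that $\|\bv^+\|_1\le t\max(1,\|\bv^+\|_2)$, and
then $\lambda=0$ works.

Case (iii) is the negation of this inequality. Here $v_{\max}>0$ and
$\psi(0)>0$. The function $\psi$ is continuous, decreases strictly on
$(-\infty,v_{\max}]$, and equals $-t$ from $v_{\max}$ on. This gives
$\hat\lambda$. If $\|\bu_{\hat\lambda}\|_2\le1$, then $\lambda=\hat\lambda$
works. Otherwise
\[
\phi(\hat\lambda)=t^2\big(1-\|\bu_{\hat\lambda}\|_2^2\big)<0<\phi(0).
\]
This excludes parts (i) and (ii) of Proposition~\ref{prop.root}, as well as
$t^2=n$. Part (iii) therefore gives a unique root $\lambda^*$, with
$0<\lambda^*<\hat\lambda$. Since
$\|\bu_{\lambda^*}\|_2\ge\|\bu_{\hat\lambda}\|_2>1$, the choice
$\lambda=\lambda^*$ gives $\bp=\bp_{\lambda^*}$, whose $\ell_1$ norm is $t$.
\end{proof}

\subsection{Projection onto $\Sp_1^t\cap\Sp_2\cap\R^n_+$}

Let $X:=F\cap\Sp_1^t\cap\Sp_2$. It consists of the nonnegative vectors that
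vanish outside $\Ical_1$ and satisfy $\sum_{i\in\Ical_1}x_i=t$ and
$\sum_{i\in\Ical_1}x_i^2=1$.

\begin{theorem}\label{thm.ss}
The projections of $\bv$ onto $\Omega$ are as follows.
\begin{enumerate}
\item[(i)] If $I_1>t^2$, then $\proj_\Omega(\bv)=X$, and $X$ has more than one
point.
\item[(ii)] If $I_1=t^2$, then
$\proj_\Omega(\bv)=X=\big\{I_1^{-1/2}\sum_{i\in\Ical_1}\be_i\big\}$.
\item[(iii)] If $I_1<t^2<n$, then $\proj_\Omega(\bv)=\{\bp_{\lambda^*}\}$, where
$\lambda^*$ is the unique root of $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem.key}(ii), with $M=\Omega$, shows that $\proj_\Omega(\bv)=X$
whenever $X\ne\emptyset$. We find points of $X$ as in \cite[Remark 5]{ZL}. For
$i\in\Ical_1$, the segment from $\bb=(t/I_1)\sum_{j\in\Ical_1}\be_j$ to $t\be_i$
lies in $F\cap\Sp_1^t$. Its endpoints have $\ell_2$ norms $t/\sqrt{I_1}<1$ and
$t\ge1$, so it meets $X$ at a point other than $\bb$. The $i$-th component of
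this point is strictly the largest. Thus $X$ has at least $I_1\ge2$ points.

(ii) By Proposition~\ref{prop.root}(ii), any $\lambda\in(\lambda_2,v_{\max})$ is
a root, and $\bp_\lambda$ is the stated vector. It is the unique projection by
Corollary~\ref{cor.root}. It lies in $X$, so $\proj_\Omega(\bv)=X$ as in (i).

(iii) Combine Proposition~\ref{prop.root}(iii) with Corollary~\ref{cor.root}.
\end{proof}

\subsection{Projection onto $\B_1^t\cap\Sp_2\cap\R^n_+$}

\begin{theorem}\label{thm.bs}
The projections of $\bv$ onto $\Omega$ are as follows.
\begin{enumerate}
\item[(i)] If $v_{\max}>0$, $I_1\le t^2$ and $\|\bv^+\|_1>t\|\bv^+\|_2$, then
$\phi$ has a root in $(0,v_{\max})$, and
$\proj_\Omega(\bv)=\{\bp_{\lambda^*}\}$ for any root $\lambda^*$. The root is
unique if $I_1<t^2$, and the roots fill $[\lambda_2,v_{\max})$ if $I_1=t^2$.
\item[(ii)] If $v_{\max}>0$, $I_1\le t^2$ and $\|\bv^+\|_1\le t\|\bv^+\|_2$,
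then $\proj_\Omega(\bv)=\{\bv^+/\|\bv^+\|_2\}$.
\item[(iii)] If $v_{\max}>0$ and $I_1>t^2$, then $\proj_\Omega(\bv)=X$, which
has more than one point.
\item[(iv)] If $v_{\max}=0$, then $\proj_\Omega(\bv)=F\cap\B_1^t\cap\Sp_2$,
which has more than one point exactly when $I_1\ge2$.
\item[(v)] If $v_{\max}<0$, then $\proj_\Omega(\bv)=\{\be_i:i\in\Ical_1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii) we use Lemma~\ref{lem.key}(i) with $c=\|\bu_\lambda\|_2$. Its
condition on the $\ell_2$ norm holds because $\Omega\subset\Sp_2$. In (i) we
have $\phi(0)>0$, so parts (ii) and (iii) of Proposition~\ref{prop.root} show
that the roots are as stated and are all positive. For a root $\lambda^*$, the
point $\bp_{\lambda^*}$ has $\ell_1$ norm $t$, so it lies in $\Omega$ and
maximizes $\lambda^*\|\bx\|_1$ there. In (ii) we have $\bp_0\in\Omega$ and take
$\lambda=0$.

For the other cases we use Lemma~\ref{lem.key}(ii), where $M$ depends only on
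the sign of $v_{\max}$. In (iii), $X$ has more than one point by
Theorem~\ref{thm.ss}(i), so $M=\Omega\cap\Sp_1^t$ and $M\cap F=X$. In (iv),
$M=\Omega$. The set $M\cap F$ contains $\be_i$ for each $i\in\Ical_1$, and
nothing else if $I_1=1$. In (v), $M=\{\be_1,\dots,\be_n\}$, because
$\|\bx\|_1\ge\|\bx\|_2=1$ on $\Omega$, with equality exactly at these vectors.
\end{proof}

\section{Conclusions}\label{sec.conclusion}

We have derived the characterization of Liu, Wang and Song from a completed
square, the bound $\bv^T\bx\le v_{\max}\|\bx\|_1$ on $\R^n_+$, and the
intermediate value theorem. The saving comes from showing first that every root
of $\phi$ yields the unique projection onto the two spheres, after which the
roots can be counted without studying the shape of $\phi$. The convexity
properties proved in \cite{LWS} remain useful for the root-finding algorithms of
that paper, which we have not revisited, but the characterization does not
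depend on them.

\end{document}
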